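# Three Quarters Is the Optimal AUC Regret Exponent for Trainable Lipschitz Symmetric Losses with Bounded Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider AUC maximization from corrupted labels with a symmetric loss, which underlies learning from keywords and unlabeled documents. The known guarantee controls a surrogate risk, and we ask how much it can say about the AUC itself. Let scores lie in $[0,1]$, let the pairwise loss be symmetric and $1$-Lipschitz, and let $\epsilon$ be the excess surrogate risk over all $[0,1]$-valued functions. We prove that the worst-case AUC regret is $\Omega(\epsilon^{3/4})$ for every such loss, even if it has parameters that are trained jointly with the model. We then construct a trainable loss with regret $O(\epsilon^{3/4}\log^{3/2}(2/\epsilon))$ on every distribution. The logarithm disappears when the loss is tuned to $\epsilon$. Finally, we give one fixed monotone loss with regret $\epsilon^{2/3-o(1)}$. Both constructions improve on the usual square-root bound without a noise condition. They depend on the two scores, and not only on their difference.

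## 1 Introduction

A few keywords can split unlabeled documents into two sets with different proportions $\theta>\theta'$ of positive documents. Charoenphakdee et al. (2019b) proposed to rank one set above the other with a symmetric loss. Their Theorem 5 bounds the estimation error of the clean surrogate risk, typically by a multiple of $1/((\theta-\theta')\sqrt n)$ for $n$ documents per set. They conclude that the method is consistent for models of bounded norm.

However, the evaluation metric is the area under the receiver operating characteristic curve (AUC). To reach it, one needs a regret bound: an excess surrogate risk $\epsilon$ should imply an AUC regret $O(\epsilon^p)$. Charoenphakdee et al. (2019a) proved AUC-consistency for non-increasing symmetric losses with negative slope at zero. Their result concerns all real-valued functions, and the sigmoid loss approaches its infimum only as the scores diverge. A model with bounded scores cannot do this.

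Other existing results do not settle the question. Without a noise condition, the standard bounds for bipartite ranking have $p=1/2$ (Kotłowski et al., 2011; Agarwal, 2014; Gao and Zhou, 2015). Consistent polyhedral losses give $p=1$ in problems with finitely many predictions (Frongillo and Waggoner, 2021), but the pairwise hinge loss creates ties and is inconsistent (Uematsu and Lee, 2017). Mao et al. (2023) and Mohri and Zhong (2026) showed that bounds relative to an equicontinuous model are vacuous for the usual surrogates, and recovered guarantees through abstention or margins. We keep the ordinary AUC and compare with all bounded functions.

The goal of this paper is to find the best exponent for Lipschitz symmetric losses with bounded scores. We show that it is at most $3/4$, and that it equals $3/4$ if the loss may have trainable parameters. For a fixed loss we reach every exponent below $2/3$, and we leave the remaining gap open. Table 1 gives a summary. We know of no earlier distribution-free exponent above $1/2$ for a Lipschitz ranking surrogate with bounded scores.

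**Table 1:** Regret exponents with bounded scores and no noise condition.

| Surrogate | Symmetric | Exponent |
|---|---|---|
| Squared loss (Agarwal, 2014) | × | $1/2$ |
| Fixed Cantor loss (Theorem 8) | ✓ | $2/3-o(1)$ |
| Trainable loss (Theorem 7) | ✓ | $3/4-o(1)$ |
| Any Lipschitz loss, fixed or trainable (Theorem 3) | ✓ | at most $3/4$ |

## 2 Preliminaries

In this section, we fix the notation and describe learning from corrupted labels.

### 2.1 Notation

Let $P$ and $N$ be the distributions of positive and negative documents. A scorer is a measurable function $g:\mathcal X\to[0,1]$. A loss $\ell:[0,1]^2\to[0,1]$ is *admissible* if it is $1$-Lipschitz in each argument and symmetric, that is, $\ell(t,t')+\ell(t',t)=1$. Its risk is
$$R(\ell,g)=\mathbb E_{x\sim P}\,\mathbb E_{x'\sim N}\,\ell(g(x),g(x')).$$
The *kernel* $\Psi=1-2\ell$ is antisymmetric, $2$-Lipschitz in each argument, and bounded by $1$ in absolute value.

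This covers any $L$-Lipschitz symmetric margin loss $\ell_{\rm sym}$ with scores in an interval of length $B$. We take $\ell(t,t')=\frac12+\frac{\ell_{\rm sym}(B(t-t'))-\ell_{\rm sym}(0)}{2LB}$, which divides excess risks by $2LB$.

### 2.2 AUC Regret

Let $s=d(P-N)/d(P+N)$. An unmarked expectation is over $(P+N)/2$, and primes on random variables denote an independent copy. Then $|s|\le1$ and $\mathbb Es=0$, and every such random variable arises from some $P$ and $N$. Write $w=|s-s'|$. Since $P$ and $N$ have densities $1\pm s$, antisymmetry gives
$$R(\ell,g)=\tfrac12-\tfrac12U,\qquad U=\mathbb E[(s-s')\Psi(g,g')]=2\,\mathbb E[s\,\Psi(g,g')].\tag{1}$$
The choice $\Psi(t,t')=\operatorname{sign}(t-t')$ gives one minus the AUC. The AUC regret is therefore
$$\operatorname{Reg}(g)=\mathbb E\big[w\,\mathbf 1\{(s-s')(g-g')<0\}\big]+\tfrac12\mathbb E\big[w\,\mathbf 1\{g=g'\}\big].$$
We call the pairs in the first term *inverted*. We also apply these formulas to *random scores*, meaning any random variables jointly distributed with $s$.

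A *rank* of $g$ is a uniform variable $u\in[0,1]$ of which $g$ is a non-decreasing function, with ties broken independently at random. Given $u$, let $s^\uparrow$ be the non-decreasing function of $u$ with the same law as $s$. The Hardy–Littlewood inequality states that $\mathbb E[sf(u)]\le\mathbb E[s^\uparrow f(u)]$ for non-decreasing $f$. By (1),
$$\operatorname{Reg}(g)=\operatorname{Reg}(u)=2\,\mathbb E[(s^\uparrow-s)u].\tag{2}$$
A random score is *sorted* if it is a non-decreasing function of a rank of $s$.

### 2.3 Empirical Risk Minimization from Corrupted Labels

We adopt the data model of Charoenphakdee et al. (2019b). We observe two independent i.i.d. samples of size at least $n$, from $\theta P+(1-\theta)N$ and $\theta'P+(1-\theta')N$, where $\theta>\theta'$ are unknown.

A *trainable loss* is a nonempty set $\mathcal L$ of admissible losses. The learner returns a minimizer $(\hat\ell,\hat g)$ of the empirical corrupted risk over $\mathcal L\times\mathcal G$, where $\mathcal G$ is a model. A fixed loss is the case $|\mathcal L|=1$. The following variant of their Theorem 5 holds uniformly in $\mathcal L$.

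**Lemma 1 (Estimation error bound).** *Suppose that $M$ scorers cover $\mathcal G$ within $\rho$ in the supremum norm. With probability at least $1-\delta$,*
$$R(\hat\ell,\hat g)-\inf_{\mathcal L\times\mathcal G}R\le r_n:=\frac1{\theta-\theta'}\left(8\rho+\frac{2+\sqrt{8\log(2M/\delta)}}{\sqrt n}\right).$$

## 3 Problem Formulation

In this section, we define the best AUC guarantee that follows from a surrogate guarantee. The *excess* of $(\ell,g)$ is $R(\ell,g)-R^*$, where $R^*$ is the infimum of $R$ over $\mathcal L$ and all scorers. Define
$$\Gamma_{\mathcal L}(\epsilon)=\sup\{\operatorname{Reg}(g):\ \ell\in\mathcal L,\ R(\ell,g)-R^*\le\epsilon\},$$
where the supremum also runs over all $\mathcal X$, $P$ and $N$. With probability at least $1-\delta$, Lemma 1 gives
$$\operatorname{Reg}(\hat g)\le\Gamma_{\mathcal L}\Big(r_n+\inf_{\mathcal L\times\mathcal G}R-R^*\Big).\tag{3}$$
Our problem is to make $\Gamma_{\mathcal L}$ as small as possible.

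## 4 Proposed Losses

In this section, we construct the losses. Each kernel is first defined on a closed subset of $[0,1]$ and then interpolated.

### 4.1 Interpolation

Let $S\subset[0,1]$ be closed and nonempty. A number $t$ in a gap of $S$ is rounded to a random endpoint $\tilde t$ of that gap, with mean $t$. Any other number is rounded to the nearest point of $S$. We extend a kernel on $S$ by $\Psi(t,t')=\mathbb E\Psi(\tilde t,\tilde t')$, with independent roundings.

**Lemma 2.** *The extension preserves antisymmetry, the bound $|\Psi|\le1$, the Lipschitz constant and monotonicity. Moreover, $g$ and $\tilde g$ have the same $U$, and $\operatorname{Reg}(g)\le2\operatorname{Reg}(\tilde g)$.*

### 4.2 A Trainable Loss

Fix $0<\eta\le1/4$. A *layout* is a finite ordered list of bins, divided into groups of consecutive bins. Each group has an angle in $[0,\pi]$, and the angles are non-decreasing along the list. A *cut* is a pair of adjacent bins in the same group. We allow any number of groups but at most $1/\eta$ cuts. If $h_i$ is the angle of bin $i$, we put
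$$K(i,j)=\sin(h_i-h_j)+\eta\operatorname{sign}(i-j)\,\mathbf 1\{i,j\text{ are in the same group}\}.$$
Intuitively, the first term orders documents whose values of $s$ are spread out. The second term resolves heavy, narrow clusters, which the first term could misorder cheaply.

Rows $i$ and $i+1$ of $K$ differ entrywise by at most
$$d_i=h_{i+1}-h_i+\eta\,\mathbf 1\{i\text{ or }i+1\text{ lies in a group with a cut}\}.$$
A group with $c\ge1$ cuts affects at most $c+2\le3c$ indices, so $\sum_id_i\le\pi+3<8$. We can thus place the bins in order at distinct points of $[0,1]$, with gaps at least $d_i/8$. Interpolating $\Psi=K/4$ gives an admissible loss. Let $\mathcal L_\eta$ consist of all these losses.

To avoid choosing $\eta$, put $\eta_j=2^{-j-1}$ and $c_j=1/(j(j+1))$ for $j\ge1$. Let $\mathcal L_\star$ consist of the losses
$$\ell(t,t')=\sum_jc_j\,\ell_j(\varphi_j(t),\varphi_j(t')),$$
where $\ell_j\in\mathcal L_{\eta_j}$, each $\varphi_j:[0,1]\to[0,1]$ is non-decreasing, and $\sum_jc_j\varphi_j$ is $1$-Lipschitz. Since $\sum_jc_j=1$, these losses are admissible.

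### 4.3 A Fixed Loss

Start with the cell $[0,1]$, of length $\tau_0=1$. At level $j\ge1$, divide each cell into $2^{j+1}-1$ closed intervals of equal length $\tau_j$, and keep the $2^j$ odd-numbered ones as cells. Let $\mathcal C$ be the limiting Cantor set. For distinct $t,t'\in\mathcal C$ that first lie in different cells at level $j$, put
$$\Psi(t,t')=\tau_j\operatorname{sign}(t-t'),\qquad\Psi(t,t)=0.$$
Such points satisfy $|t-t'|\ge\tau_j$. Their rows agree outside their common level-$(j-1)$ cell and differ by at most $2\tau_j$ inside it. Hence $\Psi$ is $2$-Lipschitz. Interpolation gives an admissible loss $\ell_{\mathcal C}$ that is non-increasing in its first argument. We call it the *Cantor loss*. Its recursive splitting resembles tree-based ranking (Clémençon and Vayatis, 2009).

## 5 Theoretical Analysis

In this section, we state the lower bound and then the guarantees for our losses. The proofs are given in Appendix A.

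### 5.1 Lower Bound

**Theorem 3 (Lower bound).** *For every trainable loss $\mathcal L$ and every $\epsilon\in(0,1]$,*
$$\Gamma_{\mathcal L}(\epsilon)\ge\epsilon^{3/4}/16000.$$
*A problem with at most $10\epsilon^{-1/4}$ distinct documents suffices.*

No convexity, monotonicity or differentiability is assumed. For an $L$-Lipschitz symmetric margin loss with score range $B$, an excess risk $\epsilon\le2LB$ is thus compatible with an AUC regret of order $(\epsilon/LB)^{3/4}$.

### 5.2 Matching Upper Bound

For a layout and a random bin $b$, write $J=\mathbb E[(s-s')K(b,b')]$. We compare $J$ with the value available if cuts were free:
$$J^*=\sup_h\ \mathbb E\big[(s-s')\sin(h-h')+\eta\,w\,\mathbf 1\{h=h'\}\big],$$
where $h$ runs over all random angles on the circle. Clearly $J\le J^*$. The first lemma gives a linear regret bound relative to $J^*$.

**Lemma 4.** *Every layout and random bin satisfy $\eta\operatorname{Reg}(b)\le4(J^*-J)$.*

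The next lemma shows that the limit on cuts costs very little.

**Lemma 5.** *The supremum of $J$ over layouts and random bins is at least $J^*-17280\,\eta^4$.*

The last lemma lets us optimize all scales at once.

**Lemma 6.** *The supremum of $J$ is unchanged if the random bin is required to be sorted.*

Together, these lemmas yield the following theorem.

**Theorem 7 (Trainable loss).** *Let $\epsilon\in(0,1]$.*

*(a) For $0<\eta\le1/4$, we have $\Gamma_{\mathcal L_\eta}(\epsilon)\le64\epsilon/\eta+138240\,\eta^3$. For $\eta=\epsilon^{1/4}/8$, this is at most $800\,\epsilon^{3/4}$.*

*(b) There is a universal constant $C$ such that $\Gamma_{\mathcal L_\star}(\epsilon)\le C\epsilon^{3/4}\log^{3/2}(2/\epsilon)$.*

Theorems 3 and 7 show that $\inf_{\mathcal L}\Gamma_{\mathcal L}(\epsilon)=\Theta(\epsilon^{3/4})$. Suppose that $r_n$ and the approximation error in (3) are of order $1/((\theta-\theta')\sqrt n)$. Then the tuned loss certifies an AUC regret of order
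$$(\theta-\theta')^{-3/4}\,n^{-3/8},$$
where a square-root bound gives $n^{-1/4}$. No admissible loss can certify a better order from an excess of that size alone. This does not exclude a faster rate from an analysis that uses more than the excess.

### 5.3 Upper Bound for a Fixed Loss

By Lemmas 2 and 9(c), the kernel $\operatorname{sign}(i-j)/k$ on $k$ bins has regret at most $2k\epsilon+3/k^2$. This is of order $\epsilon^{2/3}$ only when $k$ is tuned to $\epsilon$. The Cantor loss nearly attains this order for all $\epsilon$ simultaneously.

**Theorem 8 (Fixed loss).** *For all $\epsilon\in(0,1)$,*
$$\Gamma_{\{\ell_{\mathcal C}\}}(\epsilon)\le96\,\epsilon^{2/3}\,16^{\sqrt{\log_2(1/\epsilon)}}.$$

In particular, a monotone Lipschitz symmetric pairwise loss can be AUC-consistent with bounded scores.

## 6 Conclusion

We determined how much AUC an excess-risk guarantee can certify for trainable Lipschitz symmetric losses with bounded scores: the optimal exponent is $3/4$. For a fixed loss, we placed it between $2/3$ and $3/4$. The lower bound covers margin losses, but our constructions are not margin losses, and we give no efficient algorithm for minimizing them.

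## Appendix A: Proofs

### A.1 Auxiliary Lemma

**Lemma 9.**

*(a) For a fixed kernel, no random score in $[0,1]$ has a larger $U$ than the supremum over scorers.*

*(b) Let $u$ be uniform on $[0,1]$. Let $\Theta$ be bounded, antisymmetric and non-decreasing in its first argument. Then*
$$\mathbb E\big[((s-s')\Theta(u,u'))_+\big]\le\mathbb E\big[(s^\uparrow-s^{\uparrow\prime})\Theta(u,u')\big].$$

*(c) For each $k\ge1$, some sorted $b\in\{1,\dots,k\}$ satisfies $\mathbb E[w\mathbf 1\{b=b'\}]\le\frac5{2k^2}\mathbb Ew$.*

*Parts (b) and (c) do not require $\mathbb Es=0$, so they also apply to conditional laws.*

*Proof.* (a) Suppose that $s$ takes finitely many values. For each value, independently draw one score from the conditional law of $g$. Pairs with equal $s$ contribute nothing, so the resulting scorer has the same $U$ in expectation. The general case follows by approximating $s$ uniformly.

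(b) Write $\langle f_1,f_2\rangle=\iint f_1(u)f_2(u')\Theta(u,u')_+\,du\,du'$. Fix a threshold $c$. Let $\chi(u)=\Pr(s>c\mid u)$, and let $H$ be the top interval of length $\Pr(s>c)$. Split $\chi=\mu_1+\mu_0$ and $1-\chi=\nu_1+\nu_0$ into their parts on and off $H$. The functions $\mu_0$ and $\nu_1$ have equal integrals, and $\mu_0$ is supported to the left of $\nu_1$. Hence
$$\langle\mu_0,\nu_1\rangle=0,\qquad\langle\mu_1,\nu_1\rangle\le\langle\mu_1,\mu_0\rangle,\qquad\langle\mu_0,\nu_0\rangle\le\langle\nu_1,\nu_0\rangle.$$
Thus $\langle\chi,1-\chi\rangle\le\langle\mathbf 1_H,1-\mathbf 1_H\rangle$. Integrate over $c$ and multiply by two.

(c) Cut a rank of $s$ at the Chebyshev points $\sin^2(\pi i/2k)$. Let $F=\Pr(s\le c)\in(0,1)$ lie between consecutive points $p<q$. Among pairs on opposite sides of $c$, the fraction sharing a bin is
$$\frac{(F-p)(q-F)}{F(1-F)}=1-\frac{pq}F-\frac{(1-p)(1-q)}{1-F}.$$
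By the Cauchy–Schwarz inequality, this is at most $1-(\sqrt{pq}+\sqrt{(1-p)(1-q)})^2=\sin^2(\pi/2k)\le5/(2k^2)$. Integrating over $c$ gives the claim. ∎

### A.2 Proof of Lemma 1

By antisymmetry, the corrupted risk is $(\theta-\theta')R+(1-\theta+\theta')/2$. As in Lemma 3 of Charoenphakdee et al. (2019b), the estimation error is therefore at most $2/(\theta-\theta')$ times the uniform deviation of the empirical corrupted risk.

Fix $g$. For all admissible losses at once, the deviation is at most the sum over the two samples of $\int_0^1|\hat F-F|$, where $\hat F$ and $F$ are the empirical and true distribution functions of $g$. Each integral has mean at most $1/(2\sqrt n)$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ none of the $2M$ integrals for the cover exceeds its mean by more than $\sqrt{\log(2M/\delta)/(2n)}$. Passing from the cover to $\mathcal G$ adds at most $2\rho$ to each integral. ∎

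### A.3 Proof of Lemma 2

For fixed $t'$, the extension is an average of linear interpolants of the functions $\Psi(\cdot,\tilde t')$. This preserves the bound, the Lipschitz constant and monotonicity. Antisymmetry and the equality of $U$ follow from the definition. If $t\le t'$, then $\tilde t'$ stochastically dominates $\tilde t$, so $\mathbb E\operatorname{sign}(\tilde t-\tilde t')\le0$. A tied or inverted pair therefore has expected zero-one loss at least $1/2$ after rounding. ∎

### A.4 Proof of Theorem 3

Let $k$ be the least multiple of $4$ with $k\ge\epsilon^{-1/4}$, so that $k\le5\epsilon^{-1/4}$. Put $\gamma=1/(32k^2)$. Take $2k$ equally likely documents $i^+,i^-$ for $1\le i\le k$, which we call twins. For $v\in\mathbb R^k$, give them values $z_{i^\pm}=v_i\pm\gamma$, and define
$$U_v(\Psi,g)=\frac1{4k^2}\sum_{x,x'}(z_x-z_{x'})\Psi(g_x,g_{x'})=\frac1{2k^2}\sum_xz_x\sum_{x'}\Psi(g_x,g_{x'}).\tag{4}$$
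For $v\in[0,\frac12]^k$, this is $U$ for the problem $s=z-\mathbb Ez$. Let $V(v)$ be its maximum over $g$ and the uniform closure of the kernels of $\mathcal L$. The maximum exists by the Arzelà–Ascoli theorem. The function $V$ is convex and $(2/k)$-Lipschitz in each coordinate.

**Choosing the values.** We bound the curvature of $V$ by random perturbation, an idea familiar from Kalai and Vempala (2005). With $\mathbf e_i$ the $i$th unit vector, let
$$D_i=\tfrac12\big[V(v+2\gamma\mathbf e_i)+V(v-2\gamma\mathbf e_i)\big]-V(v)\ge0.$$
Draw $v$ uniformly from $[0,\frac12]^k$. Fix the other coordinates and put $f(v_i)=V(v)-V(v-2\gamma\mathbf e_i)$, so that $|f|\le4\gamma/k$. The mean of $D_i$ over $v_i$ is
$$\int_0^{1/2}\big(f(t+2\gamma)-f(t)\big)dt=\int_{1/2}^{1/2+2\gamma}f-\int_0^{2\gamma}f\le\frac{16\gamma^2}k.$$
By Markov's inequality, $\sum_iD_i\le32\gamma^2$ with probability at least $1/2$. Some two coordinates are within $4\gamma$ with probability at most $8k^2\gamma=1/4$. Fix $v$ with $\sum_iD_i\le32\gamma^2$ and all coordinates at least $4\gamma$ apart. Fix a maximizer $(\Psi,g)$ for it.

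**The cost of exchanging twins.** With sums over $x\ne i^\pm$, put
$$A_i=\sum_x\big[\Psi(g_{i^+},g_x)-\Psi(g_{i^-},g_x)\big],\qquad B_i=\Psi(g_{i^+},g_{i^-}),$$
$$C_i=\sum_x(v_i-z_x)\big[\Psi(g_{i^+},g_x)+\Psi(g_{i^-},g_x)\big].$$
The pairs involving $i^\pm$ contribute $(C_i+\gamma A_i+2\gamma B_i)/(2k^2)$ to $U_v$.

At $v+2\gamma\mathbf e_i$, give both twins the score $g_{i^+}$. At $v-2\gamma\mathbf e_i$, give both the score $g_{i^-}$. The average of the two resulting contributions is $(C_i+2\gamma A_i)/(2k^2)$, and the other pairs do not change. Hence
$$D_i\ge\frac\gamma{2k^2}(A_i-2B_i).$$
Now exchange the scores of $i^+$ and $i^-$ for all $i$ in a set $I$. The multiset of scores is unchanged. By the last form in (4), $U_v$ decreases by
$$\frac\gamma{k^2}\sum_{i\in I}(A_i+2B_i)\le2\sum_iD_i+\frac{4\gamma}{k^2}\sum_{i\in I}B_i.\tag{5}$$

**Counting errors.** An inverted pair whose values differ by at least $2\gamma$ adds at least $\gamma/k^2$ to the regret. Such a pair adds at least half as much if tied. Call $i$ *long* if $g_{i^+}-g_{i^-}>4/k$.

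Suppose that at least $k/2$ indices are long. Divide $[0,1]$ into $k/4$ intervals of length $4/k$. At least $k/4$ pairs of long indices $i,j$ have $g_{i^-}$ and $g_{j^-}$ in the same interval. If $v_i<v_j$, then $g_{i^+}>g_{j^-}$ although $z_{j^-}-z_{i^+}\ge2\gamma$. So the maximizer itself has regret at least $\gamma/(4k)$.

Otherwise, exchange all twins with $0<g_{i^+}-g_{i^-}\le4/k$. At least $k/2$ pairs of twins are then tied or inverted, and the regret is again at least $\gamma/(4k)$. Exchanged twins have $B_i\le8/k$, so (5) is at most $64\gamma^2+32\gamma/k^2=\frac{17}{16}k^{-4}$.

In both cases the excess is at most $\frac{17}{32}k^{-4}<\epsilon$. It remains below $\epsilon$ for a sufficiently close kernel from $\mathcal L$ itself. Finally, $\gamma/(4k)=1/(128k^3)\ge\epsilon^{3/4}/16000$. ∎

### A.5 Proof of Lemma 4

Let $u$ be a rank of $b$, so that the nonempty bins and groups are intervals of $[0,1]$. Let $h$ be the angle of $b$. Write $\mathbb E\exp(\mathrm ih)=\alpha\exp(\mathrm i\phi)$ with $\alpha\in[0,1]$ and $\phi\in[0,\pi]$, and put $y=\sin(h-\phi)$. Then $\mathbb Ey=0$, $\mathbb E\cos(h-\phi)=\alpha$, and
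$$J=2\alpha\,\mathbb E[sy]+\eta T,\qquad T=\mathbb E\big[(s-s')\operatorname{sign}(u-u')\mathbf 1\{\text{same group}\}\big].\tag{6}$$
Conversely, let $z\in[-1,1]$ be any random variable with mean zero, and let $0\le A\le\mathbb E\sqrt{1-z^2}$. Testing the two angles $\pm\arcsin z$ gives
$$2A\,\mathbb E[sz]+\eta\,\mathbb E[w\mathbf 1\{z=z'\}]\le J^*.\tag{7}$$
Put $e=J^*-J\ge0$.

**Step 1: making $y$ monotone.** By the symmetry $(s,u,h)\mapsto(-s,1-u,\pi-h)$, assume $\phi\le\pi/2$. Let $Z=\{h-\phi>\pi/2\}$, on which $y\ge0$. Define
$$d=(1-y)\mathbf 1_Z,\qquad\mu=\mathbb Ed,\qquad\xi=\mathbb E\big[\sqrt{1-y^2}\,\mathbf 1_Z\big].$$
Then $0\le\mu\le\xi\le1$, and $y+d$ is non-decreasing in $u$. For $\lambda\in\{0,-\frac12,1\}$, put
$$y_\lambda=\frac{y+\lambda d-\lambda\mu}{1+|\lambda|\mu},\qquad A_\lambda=\mathbb E\sqrt{1-(y+\lambda d)^2}.$$
Each $y_\lambda$ lies in $[-1,1]$, has mean zero and is constant on groups. In particular, $T\le\mathbb E[w\mathbf 1\{y_\lambda=y_\lambda'\}]$. Since $(1+|c|)^2-(z-c)^2\ge1-z^2$ for $|z|\le1$,
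$$\mathbb E\sqrt{1-y_\lambda^2}\ge A_\lambda/(1+|\lambda|\mu).$$

We have $A_0=\alpha+2\xi$ and $A_1=\alpha+\xi$. On $Z$,
$$1-(y-d/2)^2=\tfrac34(1-y)(1+3y)\ge\tfrac34(1-y^2),$$
so $A_{-1/2}\ge\alpha+(1+\frac{\sqrt3}2)\xi\ge\alpha(1+\mu/2)^2$. Apply (7) to $y_0$ with $A=\alpha+2\xi$, and to $y_{-1/2}$ with $A=\alpha(1+\mu/2)$. This gives
$$4\xi\,\mathbb E[sy]\le e,\qquad-\alpha\,\mathbb E[sd]\le e.$$
Put $\alpha_1=\alpha/(1+\mu)\le\mathbb E\sqrt{1-y_1^2}$ and $J_1=2\alpha_1\mathbb E[sy_1]+\eta T$. Since $1-(1+\mu)^{-2}\le2\xi$,
$$J-J_1=2\alpha\big(1-(1+\mu)^{-2}\big)\mathbb E[sy]-2\alpha(1+\mu)^{-2}\mathbb E[sd]\le3e.$$
It remains to show that $J^*-J_1\ge\eta\operatorname{Reg}(u)$.

**Step 2: pooling.** We merge intervals as in the pool-adjacent-violators algorithm (Ayer et al., 1955). We maintain a partition into blocks, the blockwise average $\bar y$ of $y_1$, and an antisymmetric $\Theta$ supported within blocks, such that
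$$J_1=2\alpha_1\mathbb E[s\bar y]+\mathbb E[(s-s')\Theta(u,u')],\qquad0\le\Theta(u,u')\le\eta\ \text{ for }u>u'.\tag{8}$$
Initially the blocks are the groups, and $\Theta=\eta\operatorname{sign}(u-u')$ within them.

Suppose that $\alpha_1\bar y$ jumps by $D<\eta(m+m')$ between adjacent blocks of lengths $m$ and $m'$. Here $D\ge0$ because $y_1$ is non-decreasing. Merge the blocks, and set $\Theta=D/(m+m')$ for $u$ in the upper one and $u'$ in the lower one. The function $\alpha_1\bar y(u)+\int\Theta(u,u')\,du'$ does not change, so (8) persists.

When no merge is possible, let $\bar u$ be the midpoint of the block containing $u$, and put $a=\alpha_1\bar y+2\eta(u-\bar u)$. Then $a-2\eta u$ is non-decreasing. Within a block,
$$(s-s')\Theta\le\eta(s-s')\operatorname{sign}(u-u')+\eta w\mathbf 1\{\text{inverted}\}.$$
The integral of $\operatorname{sign}(u-u')$ over $u'$ in that block is $2(u-\bar u)$. Hence $J_1\le2\mathbb E[sa]+\eta\operatorname{Reg}(u)$.

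Jensen's inequality gives $\mathbb E\sqrt{1-\bar y^2}\ge\alpha_1$, so (7) applies to the pair $(s^\uparrow,\bar y)$. Together with the Hardy–Littlewood inequality and (2), it yields
$$J^*\ge2\,\mathbb E[s^\uparrow a]\ge2\,\mathbb E[sa]+2\eta\operatorname{Reg}(u)\ge J_1+\eta\operatorname{Reg}(u).\qquad∎$$

### A.6 Proof of Lemma 5

By uniform approximation, assume that $s$ takes finitely many values. We may also assume that $\sigma=\mathbb E|s|>0$. The argument of Lemma 9(a) restricts $h$ to functions of $s$. The objective is then upper semicontinuous on a torus, so it has a maximizer $h$. Rotate it so that $\mathbb E\sin h=0$ and $\alpha=\mathbb E\cos h\ge0$. With $\beta=\mathbb E[s\sin h]$, the sine term equals $2\alpha\beta$.

The angle $\frac\pi2\mathbf 1\{s>0\}$ shows that $J^*\ge\sigma$. Since $\mathbb Ew\le2\sigma$ and $\eta\le1/4$, we get $\alpha\beta\ge\sigma/4$. If $\cos h<0$ with positive probability, replacing $h$ there by $\pi-h$ would increase $\alpha$ while preserving $\sin h$ and all ties. Thus $h\in[-\pi/2,\pi/2]$, and the level sets of $h+\pi/2$ can serve as groups.

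We show that these groups are narrow. Define the vector $q=(\beta,\ \alpha s-\mathbb E[s\cos h])$. For fixed $s$, averaging over the primed copy gives
$$\mathbb E'[(s-s')\sin(\vartheta-h')]=q\cdot(\cos\vartheta,\sin\vartheta).\tag{9}$$
Also $\mathbb E|q|\le3\sigma$ and $|\det(q,q')|=\alpha\beta w$. For a level set $C=\{h=\vartheta\}$, put $q_\perp=q\cdot(-\sin\vartheta,\cos\vartheta)$ and
$$L_C=\mathbb E[|q|\mathbf 1_C],\qquad D_C=\mathbb E[|q_\perp|\mathbf 1_C],\qquad W_C=\mathbb E[w\mathbf 1_C\mathbf 1_C'].$$
Since $|\det(q,q')|\le|q||q'_\perp|+|q'||q_\perp|$, we have $\alpha\beta W_C\le2L_CD_C$.

One of the sets $C\cap\{q_\perp>0\}$ and $C\cap\{q_\perp<0\}$ carries at least half of $D_C$. Call it $S$, and turn its angle by $t=D_C/(2L_C)$ in the direction given by the sign of $q_\perp$. Because $\mathbb E[(s-s')\mathbf 1_S\mathbf 1_S']=0$, the change in the sine term is exactly twice the integral over $S$ of the change in (9). By Taylor's theorem, it is at least
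$$tD_C-t^2L_C=D_C^2/(4L_C).$$
The tie term loses at most $\eta W_C$. Optimality therefore gives $D_C^2\le4\eta L_CW_C$. Combining the two inequalities,
$$W_C\le\frac{16\eta L_C^3}{(\alpha\beta)^2}\le6912\,\eta\,\lambda_C^3,\qquad\text{where }\lambda_C=\frac{L_C}{3\sigma}\text{ and }\sum_C\lambda_C\le1.$$

Divide each group into $k_C=\lceil\lambda_C/\eta\rceil$ bins by Lemma 9(c). This uses at most $1/\eta$ cuts. Relative to $J^*$, only pairs sharing a bin lose their contribution, so
$$J^*-J\le\eta\sum_C\frac{5W_C}{2k_C^2}\le17280\,\eta^4.\qquad∎$$

### A.7 Proof of Lemma 6

Start from (6) and discard empty bins. The value $T$ does not depend on the order of the groups, so reorder them to make $y$ non-decreasing in $u$. We have $\alpha\le\mathbb E\sqrt{1-y^2}$. Let $\Theta_0(u,u')$ be $\eta$ times the sign of the bin difference within groups, and zero otherwise. Then $J=2\mathbb E[sa]$ for
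$$a(u)=\alpha y(u)+\int\Theta_0(u,u')\,du'.$$
The function $a$ is non-decreasing within each group.

Suppose that $a$ drops between adjacent groups $C<C'$ of total length $m$. Let $X$ be the last bin of $C$ and $Y$ the first bin of $C'$, with lengths $p$ and $p'$. Let $O$ be the rest of $C\cup C'$, with length $r$. The drop means that the jump $D\ge0$ of $\alpha y$ satisfies $D<\eta r$.

Merge the two groups, replace $y$ on them by its average $\bar y$, and fuse $X$ and $Y$ into one bin. The number of cuts is unchanged. Let $\bar\Theta$ be the new within-group kernel on $C\cup C'$.

To compare the values, define an antisymmetric $\Theta$ on $C\cup C'$ by making the following additions to $\Theta_0$, with the opposite additions on the transposed sets:

- add $D/m$ on $C'\times C$;
- add $-D/m$ on $Y\times X$, add $Dp/(mr)$ on $Y\times O$, and add $Dp'/(mr)$ on $O\times X$.

The first addition compensates for averaging $y$. The second has zero row integrals. Thus the old function $a$ equals $\alpha\bar y+\int\Theta\,du'$ on $C\cup C'$. For $u>u'$, the kernel $\Theta$ vanishes on $Y\times X$, and its other modified entries are
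$$\frac Dm,\qquad\frac{D(r+p)}{mr},\qquad\frac{D(r+p')}{mr},\qquad\eta-\frac{Dp}{mr},\qquad\eta-\frac{Dp'}{mr}.$$
All lie in $[0,\eta]$, so $0\le\Theta\le\bar\Theta$ for $u>u'$. Hence $(s-s')\Theta\le((s-s')\bar\Theta)_+$. By Lemma 9(b), merging and then sorting $s$ within $C\cup C'$ does not decrease $2\mathbb E[sa]$.

After finitely many merges, $a$ is non-decreasing. Replacing $s$ by $s^\uparrow$ then does not decrease the value. Finally, give the groups the angles $\pi/2+\arcsin y$. This replaces $\alpha$ by $\mathbb E\sqrt{1-y^2}$, which is at least $\alpha$ by Jensen's inequality. Since $\mathbb E[s^\uparrow y]\ge0$, we obtain a layout and a sorted bin whose value is at least $J$. ∎

### A.8 Proof of Theorem 7

(a) Round $g$ to a bin $b$. Its risk is $\frac12-J/8$, so Lemma 5 gives $J^*-J\le8\epsilon+17280\eta^4$. By Lemmas 2 and 4,
$$\operatorname{Reg}(g)\le8(J^*-J)/\eta\le64\epsilon/\eta+138240\,\eta^3.$$
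This argument holds for every $\epsilon\ge0$. At $\eta=\epsilon^{1/4}/8$, the bound equals $782\,\epsilon^{3/4}$.

(b) Let $R_j^*$ be the optimal risk for $\mathcal L_{\eta_j}$. We claim that the optimal risk for $\mathcal L_\star$ is $\sum_jc_jR_j^*$. It is at least this, because $R(\ell,g)=\sum_jc_jR(\ell_j,\varphi_j\circ g)$.

For the converse, fix $\zeta>0$ and a rank $u$ of $s$. By Lemma 6, there are losses $\ell_j\in\mathcal L_{\eta_j}$ and non-decreasing scores $g_j(u)$ with risks at most $R_j^*+\zeta$. Put $g=\sum_jc_jg_j$. We use the standard decomposition of comonotone variables (Denneberg, 1994). Since
$$c_j|g_j(u)-g_j(u')|\le|g(u)-g(u')|,$$
we can write $g_j=\varphi_j\circ g$, where $\varphi_j$ is non-decreasing and Lipschitz on the range of $g$. On that range, $\sum_jc_j\varphi_j$ is the identity. Extend each $\varphi_j$ continuously to the closure, linearly across gaps, and constantly beyond the ends. This gives a member of $\mathcal L_\star$ with risk at most $\sum_jc_jR_j^*+\zeta$. Lemma 9(a) proves the claim.

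Consequently, if $(\ell,g)$ has excess at most $\epsilon$, then $(\ell_j,\varphi_j\circ g)$ has excess at most $\epsilon/c_j$ for every $j$. A pair that is tied or inverted by $g$ is also tied or inverted by $\varphi_j\circ g$. Part (a) gives
$$\operatorname{Reg}(g)\le2\operatorname{Reg}(\varphi_j\circ g)\le128\,j(j+1)\epsilon/\eta_j+276480\,\eta_j^3.$$
Let $x=(\epsilon\log_2^2(2/\epsilon))^{1/4}$. If $x>1/4$, then $\operatorname{Reg}(g)\le1\le64x^3$. Otherwise choose $j$ with $x/2<\eta_j\le x$. Then $j+1\le\log_2(2/\epsilon)$, and the last display is $O(x^3)$. ∎

### A.9 Proof of Theorem 8

Let $g$ have excess at most $\epsilon$, and round it to $\tilde g\in\mathcal C$. By Lemma 9(a), no random score improves its $U$ by more than $e=2\epsilon$. Lemma 9(b), applied to a rank of $\tilde g$, therefore gives
$$\mathbb E\big[w\,|\Psi(\tilde g,\tilde g')|\,\mathbf 1\{\text{inverted}\}\big]\le e.\tag{10}$$

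Let $W_j=\mathbb E[w\mathbf 1\{\tilde g,\tilde g'\text{ share a level-}j\text{ cell}\}]$, so that $W_0\le1$. Pairs sharing a level-$(j-1)$ cell contribute at most $\tau_j(W_{j-1}-W_j)+\tau_{j+1}W_j$ to $U$.

Within each such cell, use Lemma 9(c) to reassign the documents to the left endpoints of its $2^j$ children. These pairs now contribute at least $\tau_j(1-\frac524^{-j})W_{j-1}$, and all other pairs are unaffected. Since $\tau_{j+1}\le\tau_j/3$,
$$W_j\le\frac{3e}{2\tau_j}+\frac{15}4\,4^{-j}\,W_{j-1}.$$
Using $2^{-j-1}\le\tau_j/\tau_{j-1}\le1/3$, induction gives $W_j\le3e/\tau_j+15^j\tau_j^2$.

By (10), inverted pairs in different level-$j$ cells have total weight at most $e/\tau_j$. Lemma 2 now yields
$$\operatorname{Reg}(g)\le2(e/\tau_j+W_j)\le16\epsilon/\tau_j+2\cdot15^j\tau_j^2.$$
Take the first $j\ge1$ with $\tau_j\le\epsilon^{1/3}$. Then $\tau_j>2^{-j-1}\epsilon^{1/3}$, so the bound is at most $6\cdot16^j\epsilon^{2/3}$. Finally, $\epsilon^{1/3}<\tau_{j-1}\le2^{-j(j-1)/2}$ implies $j\le1+\sqrt{\log_2(1/\epsilon)}$. ∎
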